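# THE LIMITS OF COVERING: WHEN ENTROPY DETERMINES REGRET FOR LINEAR POLICY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feel-good Thompson sampling over linear policies bounds the regret of any class of time-varying linear reward models by its covering number. Matching lower bounds have been built one class at a time. We ask whether covering numbers determine the regret of every class, in linear contextual bandits whose actions carry known offsets. For every *convex* class, we show that a localized entropy determines the best misspecification-robust regret, up to a factor $\sqrt d\,T^{o(1)}$, where $d$ is the dimension and $T$ is the horizon. Within this factor, bandit feedback is as good as full information and the order of the rounds is irrelevant. Neither convexity nor robustness can be dropped. For an arbitrary class, reordering the rounds raises a minimax regret of $R$ to at most $\mathcal O(\sqrt d\,T^{1/3}R^{2/3})$. The exponents of $T$ and $R$ are sharp: we construct a class with regret $\widetilde{\mathcal O}(T^{4/7})$ whose time reversal has regret $\Omega(T^{5/7})$.

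## 1 INTRODUCTION

Many variants of the linear contextual bandit differ only in which parameter sequences $\Theta=[\theta_1,\dots,\theta_T]$ they allow. The paper *The Power of Feel-Good Thompson Sampling: A Unified Framework for Linear Bandits*, cited below as [LP], calls such a sequence a linear policy. Building on Zhang (2021), it gives an algorithm, FGTS.LP, which for any policy class $\mathcal H$ and misspecification level $\zeta$ guarantees
$$\mathbb E[\mathrm{Regret}(T)]\le \mathcal O\Big(\sqrt{dT\log N(\mathcal H,\epsilon,\|\cdot\|_{2,\infty})}+T\sqrt d(\epsilon+\zeta)\Big).\tag{1}$$

Only the upper bounds are unified in this way. Each lower bound in [LP] needs its own hard instance. There is also a reason to doubt that a general converse exists. Covering numbers do not change when the columns of $\Theta$ are permuted, whereas the agent must learn from the past and act on the future. This leads to the following question:

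**Do the covering numbers of a linear policy class determine its regret?**

We answer this question using a quantity $\Gamma(\mathcal H)$, the *localized entropy*, which refines (1) and is also blind to the order of the rounds. We call a regret guarantee *robust* if it degrades linearly in the total distance from $\Theta$ to $\mathcal H$.

**Theorem 1.1** (Convex Classes (informal))**.** *For every convex class, the optimal robust regret lies between $\Gamma(\mathcal H)/T^{o(1)}-1$ and $\mathcal O(\sqrt d\,\Gamma(\mathcal H))$. The lower bound holds even with full information.*

**Theorem 1.2** (Arbitrary Classes (informal))**.** *Every class with minimax regret $R$ has $\Gamma(\mathcal H)\le\mathcal O(T^{1/3}R^{2/3})$. Some classes and their time reversals have regrets $R$ and $T^{1/3}R^{2/3}$, up to logarithms. Hence no upper bound that ignores the direction of time has a better converse.*

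Our contributions are:

- We prove one lower bound that covers all convex models of non-stationarity. It assumes no smoothness, product structure or entropy growth rate.
- We deduce that for convex classes in fixed dimension, withholding feedback, reordering rounds and superposing two kinds of drift do not raise the exponent of the robust regret.
- We find the sharp exponent for the effect of reordering on arbitrary classes.
- We show by example that both hypotheses of Theorem 1.1 are needed.

**Notation.** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, $[T]=\{1,\dots,T\}$, and $x_+=\max(x,0)$. For $G\subseteq[T]$, let $\|\Theta\|_G=\sum_{t\in G}\|\theta_t\|_2$, and write $\|\Theta\|_1=\|\Theta\|_{[T]}$. Let $\mathrm{dist}(\Theta,\mathcal H)=\inf_{\Theta'\in\mathcal H}\|\Theta-\Theta'\|_1$. Mutual information $I(\cdot\,;\cdot)$ is in nats. The letters $c,C$ denote positive absolute constants. We assume $T\ge2$ and put $\kappa=\lfloor\log_2T\rfloor+1$.

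## 2 RELATED WORK

**Non-Stationary Bandits.** Lower bounds are known for particular classes, including bounded variation (Besbes et al., 2014), bounded path length (Cheung et al., 2019) and Hölder drift (Jia et al., 2023). Hu et al. (2026) treat path length with changing action sets through misspecification. Min & Russo (2023) bound regret by entropy rates and rate-distortion functions, and prove tightness on a specific family of problems. Our lower bounds apply to the class that is given.

**Entropy and Minimax Rates.** The closest converse is due to Foster & Rakhlin (2020). For contextual bandits with entropy $\epsilon^{-p}$, they obtain the rate $T^{(p+1)/(p+2)}$, with a lower bound for a modified class of comparable entropy. The decision-estimation coefficient (Foster et al., 2021) characterizes regret up to an estimation complexity, which is the quantity at issue here. In offline estimation with squared loss, entropy characterizations are due to Yang & Barron (1999) and, for all bounded convex sets, Neykov (2023). There, loss and information are measured in the same metric. Regret is linear in the error while information is quadratic, and this mismatch is our main difficulty.

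**Techniques.** Our upper bound uses the linear version of EXP4 from Bubeck et al. (2012), and we claim no novelty for it. Two ideas in the converse come from the maximal theorems of Stein (1961) and Nikishin (1970): averaging independent copies to obtain a tail bound, and discarding one small exceptional set. Comparing separate Gaussian observations with their sum follows Verdú & Guo (2006). The counterexamples use random list-decodable codes, limited independence (Alon et al., 1986), apple tasting (Helmbold et al., 2000) and inverse-gap exploration (Abe & Long, 1999).

## 3 THE FRAMEWORK

### 3.1 PROBLEM SETUP

A policy class is a nonempty set $\mathcal H\subseteq\mathbb B^T$ known to the agent. The environment fixes $\Theta\in\mathbb B^T$ in advance. In round $t$ it offers a nonempty compact set $\mathcal A_t\subseteq\mathbb B\times[-1,1]$. The agent picks $z_t\in\mathcal A_t$ and observes
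$$y_t=f_t(z_t)+\xi_t,\qquad f_t(a,b)=\langle a,\theta_t\rangle+b.$$
Its regret is $\mathrm{Regret}(T)=\sum_t\big(\max_{z\in\mathcal A_t}f_t(z)-f_t(z_t)\big)$.

**Assumption 3.1.** *The set $\mathcal A_t$ may depend on $\Theta$, the history and the environment's private randomness, including the randomness behind earlier noise. Given $\Theta$ and everything up to the choice of $z_t$, the noise $\xi_t$ is centered and $1$-sub-Gaussian.*

The offset $b$ is a known price or subsidy. Up to rescaling, this is a linear bandit in dimension $d+1$ with one known coordinate. Without offsets no converse is possible: the class $[1/2,1]^T$ has entropy of order $T$, yet the largest action is always optimal.

**Definition 3.1** (Minimax and Robust Regret)**.** *For $\alpha\ge2$, let*
$$R(\mathcal H)=\inf_{\text{agent}}\ \sup_{\text{env}:\,\Theta\in\mathcal H}\mathbb E[\mathrm{Regret}(T)],\qquad R_\alpha(\mathcal H)=\inf_{\text{agent}}\ \sup_{\text{env}}\Big\{\mathbb E[\mathrm{Regret}(T)]-\alpha\,\mathrm{dist}(\Theta,\mathcal H)\Big\}.$$
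*Define $R^{\rm full}_\alpha$ likewise for an agent that sees a noisy reward for every action after each round.*

Clearly $R\le R_\alpha$. The term $\alpha\,\mathrm{dist}(\Theta,\mathcal H)$ plays the role of $T\sqrt d\,\zeta$ in (1), with misspecification summed over rounds.

### 3.2 SPECIFIC EXAMPLES

Any bound on a seminorm of $\Theta$ defines a convex class. Examples include path length, higher-order variation, Hölder and Sobolev smoothness, variation along a graph on the rounds, the $\ell_1$ norm of the Fourier coefficients, and the nuclear norm. Stationary, periodic, monotone and concave sequences also form convex classes, as do intersections and averages of all these. Bounded switches and exact low rank are not convex constraints in general.

## 4 LOCALIZED ENTROPY OF LINEAR POLICIES

### 4.1 COVERING ON A SUBSET OF ROUNDS

**Definition 4.1** (Localized Entropy)**.** *Let $N_G(\mathcal H,r)$ be the least number of policies in $\mathbb B^T$ that cover $\mathcal H$ within $\|\cdot\|_G$-distance $r$. Put*
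$$U_G(\mathcal H)=\inf_{r>0}\Big\{r+\sqrt{|G|\log N_G(\mathcal H,r)}\Big\},\qquad \Gamma(\mathcal H)=\min_{\text{partitions }\{G_j\}\text{ of }[T]}\ \sum_jU_{G_j}(\mathcal H).$$

We write $U=U_{[T]}$, so that $\Gamma\le U$.

### 4.2 THE ALGORITHM

For a policy $\Psi=[\psi_1,\dots,\psi_T]$, let $z_t(\Psi)$ maximize $\langle a,\psi_t\rangle+b$ over $\mathcal A_t$. This action has regret at most $2\|\theta_t-\psi_t\|_2$.

---
**Algorithm 1** Linear EXP4

**input:** finite policy set $\mathcal C$; bound $n$ on the number of calls.

Set $\eta=\sqrt{\log|\mathcal C|/((d+1)n)}$ and $\gamma=\eta(d+1)$. Give each policy weight $1$. When called in round $t$:

1. Let $q_t$ be the law of $z_t(\Psi)$ when $\Psi$ is drawn in proportion to its weight.
2. Let $\pi_t$ be a Kiefer–Wolfowitz design on $\{z_t(\Psi):\Psi\in\mathcal C\}$.
3. Play $z_t\sim p_t=(1-\gamma)q_t+\gamma\pi_t$, and put $V_t=\mathbb E_{p_t}zz^\top$.
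4. Multiply the weight of each $\Psi$ by $\exp(\eta\,z_t(\Psi)^\top V_t^+z_t\,y_t)$.

If $\gamma>1/2$, play arbitrarily instead.

---

**Lemma 4.1.** *Suppose that the decision to call Algorithm 1 in a round is made before that round's action is drawn. Then for each $\Psi\in\mathcal C$,*
$$\mathbb E\sum_{t\ \mathrm{called}}\big(f_t(z_t(\Psi))-f_t(z_t)\big)\le25\sqrt{(d+1)n\log|\mathcal C|}.$$

Run one copy on each part $G_j$, with an $r_j$-cover as its policy set. The nearest cover elements lose at most $2\sum_jr_j+2\,\mathrm{dist}(\Theta,\mathcal H)$ in total. Hence, for every class,
$$R(\mathcal H)\le R_\alpha(\mathcal H)\le R_2(\mathcal H)\le C\sqrt d\,\Gamma(\mathcal H).\tag{2}$$

### 4.3 COMPARISON WITH THE EXISTING BOUND

An $\epsilon$-net for $\|\cdot\|_{2,\infty}$ is a $T\epsilon$-net for $\|\cdot\|_1$, so $\sqrt d\,\Gamma$ is never of larger order than (1). Both refinements matter, already for $d=1$.

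**The norm.** The class $\{\Theta:\|\Theta\|_1\le1\}$ has $\Gamma\le1$, while the expression in (1) is $\Omega(T^{2/3})$.

**The partition.** Policies that are constant for $n$ rounds and then vanish have $\Gamma=\widetilde{\mathcal O}(\sqrt n)$, while $U=\Omega(\min(n,\sqrt T))$.

## 5 MAIN RESULTS

Our main theorem reverses (2) for all convex classes.

**Theorem 5.1** (Converse for Convex Classes)**.** *For every convex $\mathcal H\subseteq\mathbb B^T$ and every $\alpha\ge2$,*
$$\Gamma(\mathcal H)\le\alpha\,e^{C\sqrt{\log\alpha\,\log T}}\,\big(R_\alpha(\mathcal H)+1\big).$$
*The bound is achieved by a partition with at most $\kappa$ parts. It also holds with $R^{\rm full}_\alpha$ in place of $R_\alpha$.*

The factor does not depend on $d$, and it is $T^{o(1)}$ whenever $\alpha=T^{o(1)}$. The factor $\sqrt d$ in (2) cannot be removed. Indeed, the stationary class has $\Gamma=\widetilde{\mathcal O}(\sqrt{dT})$ and, for $T\ge d^2$, regret $\Omega(d\sqrt T)$.

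### 5.1 IMPLICATIONS FOR CONVEX CLASSES

Write $\Lambda=e^{C\sqrt{\log T}}$, and let $\mathcal H^\pi$ be $\mathcal H$ with its rounds permuted by $\pi$.

**Corollary 5.1** (Order and Feedback)**.** *For convex $\mathcal H$ and every $\pi$, $R_2(\mathcal H^\pi)\le\sqrt d\,\Lambda\,(R_2^{\rm full}(\mathcal H)+1)$.*

**Corollary 5.2** (Superposition)**.** *For convex $\mathcal H_1$ and $\mathcal H_2$, $R_2\big(\tfrac12(\mathcal H_1+\mathcal H_2)\big)\le\sqrt d\,\Lambda\,(R_2(\mathcal H_1)+R_2(\mathcal H_2)+1)$.*

**Corollary 5.3** (Shift-Invariant Classes)**.** *If $\mathcal H$ is convex and invariant under cyclic shifts of the rounds, then $U(\mathcal H)\le\Lambda\,(R_2(\mathcal H)+1)$. In particular, fix $d$ and $p>0$, and suppose that $\log N_{[T]}(\mathcal H,\epsilon T)\asymp\epsilon^{-p}$ at $\epsilon=T^{-1/(p+2)}$. Then $R_2(\mathcal H)=T^{\frac{p+1}{p+2}+o(1)}$.*

### 5.2 ARBITRARY CLASSES AND THE DIRECTION OF TIME

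A weaker converse holds with no hypothesis on the class.

**Theorem 5.2** (Converse for All Classes)**.** *Every class satisfies $U(\mathcal H)\le22\,T^{1/3}R(\mathcal H)^{2/3}$. Consequently, for every permutation $\pi$,*
$$R(\mathcal H^\pi)\le C\sqrt d\;T^{1/3}R(\mathcal H)^{2/3}.$$

Time reversal alone attains this bound, up to logarithms.

**Theorem 5.3** (Time Reversal)**.** *Let $d=1$, let $k\ge3$ and $h\ge k^2$ be integers, and let $T=k^5h$. There is a finite class $\mathcal H$ such that*
$$R(\mathcal H)\le R_{66}(\mathcal H)\le C\,\frac{T}{k^3}\log^{3/2}T,\qquad R(\mathcal H^{\rm rev})\ge\frac{T}{768\,k^2}.$$

Taking $h=k^2$ gives the exponents $4/7$ and $5/7$. Since $\Gamma(\mathcal H)=\Gamma(\mathcal H^{\rm rev})\ge cT/k^2$ by (2), Theorem 5.1 fails without convexity. It also fails without robustness.

**Theorem 5.4** (Necessity of Robustness)**.** *For $d=1$ and infinitely many $T$, there is a convex class with $R(\mathcal H)\le\widetilde{\mathcal O}(T^{11/20})$ and $\Gamma(\mathcal H)\ge cT^{12/20}$.*

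| | Robust regret $R_\alpha$ | Minimax regret $R$ |
|---|---|---|
| Convex classes | Yes (Theorem 5.1) | No (Theorem 5.4) |
| Arbitrary classes | No (Theorem 5.3) | No (Theorem 5.3) |

Table 1: Whether $\Gamma$ gives the regret up to $T^{o(1)}$ in fixed dimension. Theorem 5.2 applies in all four cases.

## 6 CONCLUSION AND FUTURE WORK

For convex classes, computing covering numbers gives the exponent of the robust regret, and no hard instance needs to be designed. For other classes the regret can depend polynomially on the direction of time, with worst-case exponents given by Theorems 5.2 and 5.3.

We do not determine where a given class lies within the $\sqrt d$ gap, or whether $\Lambda$ can be made polylogarithmic. Sharpness of Theorem 5.2 is proved only for regret of order $T^{4/7}$ and above. Our algorithms are not computationally efficient.

## A PROOF SKETCH OF THEOREM 5.1

Low regret implies that $\theta_t$ can be forecast from noisy past observations with small mean absolute error. The forecasts therefore describe $\Theta$ accurately. The length of this description is governed by the mean *squared* error, which rare large errors can dominate.

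Convexity lets us remove such errors. The average of $L$ independent draws from $\mathcal H$ lies in $\mathcal H$. An error of size $\delta$ and probability $1/L$ in one draw becomes a typical error of size $\delta/L$ in the average, and low regret limits typical errors.

We apply this at $J$ decreasing scales. At each scale we clip the larger errors, which robustness permits, and describe what remains more accurately. Each stage multiplies the clipped mass by at most $9\alpha$ and lowers the scale by $T^{1/J}$. Balancing these two costs gives the factor in the theorem. A few rounds must be set aside along the way, and they form the later parts of the partition.

## B FULL PROOF OF THEOREM 5.1

We use two standard facts. First, if $Z\sim\mathcal N(0,I_d)$ is independent of $(X,V,W)$, then comparison with $\mathcal N(\mathbb E[V|W],I_d)$ gives
$$I(X;V+Z\mid W)\le\tfrac12\,\mathbb E\|V-\mathbb E[V|W]\|_2^2.\tag{3}$$
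The second is a form of Fano's inequality.

**Lemma B.1.** *Let $X$ be uniform on $N$ policies whose pairwise $\|\cdot\|_G$-distances exceed $r$. If $\mathbb E\|X-\hat X\|_G\le r/16$, then $\log N\le4I(X;\hat X)$.*

*Proof.* By Markov's inequality, nearest-point decoding errs with probability at most $1/8$. Fano's inequality gives $I(X;\hat X)\ge\frac78\log N-0.38$. This is at least $\frac14\log N$ for $N\ge2$, and the case $N=1$ is trivial. $\square$

A maximal $r$-separated subset of $\mathcal H$ is an $r$-cover, so Lemma B.1 bounds $N_G(\mathcal H,r)$. The next lemma is the only place where the bandit problem enters.

**Lemma B.2** (Forecasting Lemma)**.** *Let $\Theta$ be a random policy, $(\mathcal F_t)$ a filtration, and $\Delta_t\in[0,1]$ deterministic. Suppose that $Z_t\sim\mathcal N(0,I_d)$ is independent of $(\Theta,\mathcal F_{t-1})$ and that $O_t=\Delta_t\theta_t+Z_t$ is $\mathcal F_t$-measurable. With $m_t=\mathbb E[\theta_t|\mathcal F_{t-1}]$,*
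$$\sum_t\Delta_t\,\mathbb E\|\theta_t-m_t\|_2\le R_\alpha(\mathcal H)+\alpha\,\mathbb E\,\mathrm{dist}(\Theta,\mathcal H).$$
*The same holds with $R^{\rm full}_\alpha$. If $\Theta\in\mathcal H$ almost surely, the left side is at most $R(\mathcal H)$.*

*Proof.* Offer the actions $(\Delta_tu,-\Delta_t\langle u,m_t\rangle)$ for $u\in\mathbb B$, and pay $\langle u,O_t-\Delta_tm_t\rangle$. When $\Delta_t=0$, take $u=0$. The noise is $\langle u,Z_t\rangle$, so given $\Theta$ this environment satisfies Assumption 3.1.

Even with full information, the agent's choice $u_t$ depends only on $\mathcal F_{t-1}$ and its own coins. Its expected reward is therefore $0$. The best action has mean reward $\Delta_t\|\theta_t-m_t\|_2$. Thus the left side is the expected regret of every agent. Averaging the guarantees of Definition 3.1 over $\Theta$ proves the claims. $\square$

The following inequalities are of the type due to Hoffmann-Jørgensen (1974).

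**Lemma B.3.** *Let $Y_1,\dots,Y_L$ be i.i.d. centered vectors with $\|Y_i\|_2\le b$. Put $S=\sum_iY_i$ and $s=\mathbb E\|S\|_2$. Then*
$$\mathbb E\|S\|_2^2\le3s^2+sb,\qquad L\,\mathbb E(\|Y_1\|_2-4s)_+\le4s.$$

*Proof.* Let $v=\mathbb E\|S\|_2^2$. Expanding the fourth power gives $\mathbb E\|S\|_2^4\le3v^2+b^2v$. Hölder's inequality gives $v^3\le s^2\,\mathbb E\|S\|_2^4$. Hence $v^2\le3s^2v+s^2b^2$, which implies the first claim.

Let $Y^*=\max_i\|Y_i\|_2$. With independent random signs $\sigma_i$, Jensen's inequality and symmetrization give $\mathbb EY^*\le\mathbb E\|\sum_i\sigma_iY_i\|_2\le2s$. For $u>4s$ we therefore have $\mathbb P(Y^*\le u)\ge1/2$, and
$$\mathbb P(Y^*>u)\ge L\,\mathbb P(\|Y_1\|_2>u)\,\mathbb P(Y^*\le u)\ge\tfrac L2\,\mathbb P(\|Y_1\|_2>u).$$
Integrating over $u>4s$ proves the second claim. $\square$

From now on $\mathcal H$ is convex. Fix an integer $J\ge1$ and a set $G\subseteq[T]$ of size $n\ge1$. Let $\rho=R_\alpha(\mathcal H)+1$, or $R_\alpha^{\rm full}(\mathcal H)+1$ for the full-information statement. Put
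$$\tau=(9\alpha)^J\rho,\qquad \epsilon=\frac{8J\tau}{n},\qquad Q=8T^{1/J},\qquad D_0=9n\epsilon,\qquad I_0=2JQn\epsilon^2.$$

**Lemma B.4** (Compression Lemma)**.** *Let $X=[x_1,\dots,x_T]$ be a finitely supported random element of $\mathcal H$. There are a deterministic $E\subseteq G$ with $|E|\le n/8$ and a random policy $\hat X$ such that*
$$\mathbb E\|X-\hat X\|_{G\setminus E}\le D_0,\qquad I(X;\hat X)\le I_0.$$

*Proof.* Let $\delta_j=2T^{-j/J}+8\epsilon$. For $j=0,\dots,J$, we construct a deterministic set $G_j\subseteq G$ and a random policy $\Psi^j$ such that

1. $|G\setminus G_j|\le jn/(8J)$;
2. $I(X;\Psi^j)\le2jQn\epsilon^2$;
3. $\sum_{t\in G_j}\mathbb E(\|x_t-\psi^j_t\|_2-\delta_j)_+\le(9\alpha)^j\rho$.

Start with $G_0=G$ and $\Psi^0=0$. Suppose that stage $j<J$ is given.

*Clipping and observing.* For $t\in G_j$, let $\tilde x_t$ be the projection of $x_t$ onto the ball of radius $\delta_j$ around $\psi_t^j$. For other $t$, let $\tilde x_t=x_t$. Each $\tilde x_t$ lies on the segment from $\psi^j_t$ to $x_t$, hence in $\mathbb B$. Property 3 says that $\mathbb E\|X-\tilde X\|_1\le(9\alpha)^j\rho$.

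Let $L=\lceil\delta_j/(Q\epsilon)\rceil$. With fresh standard Gaussian vectors $Z_t$, define successively for $t=1,\dots,T$
$$\psi^{j+1}_t=\mathbb E[\tilde x_t\mid\Psi^j,O_1,\dots,O_{t-1}],\qquad e_t=\tilde x_t-\psi_t^{j+1},\qquad O_t=\frac{\Delta_t}{\sqrt L}\,\tilde x_t+Z_t.$$
To specify $\Delta_t$, let $\bar e_t$ be the average of $L$ independent copies of $e_t$, and let $s_t=\mathbb E\|\bar e_t\|_2$. Set $\Delta_t=\min(1,\epsilon/s_t)$ on $G_j$, and $\Delta_t=0$ elsewhere. The number $s_t$ depends on the earlier values $\Delta_1,\dots,\Delta_{t-1}$ but not on $\Delta_t$, so this defines a deterministic sequence.

*Using convexity.* Take $L$ independent copies of the whole construction, indexed by $(i)$, and let $\Theta=\frac1L\sum_i\tilde X^{(i)}$. Since $\frac1L\sum_iX^{(i)}\in\mathcal H$, we have $\mathbb E\,\mathrm{dist}(\Theta,\mathcal H)\le(9\alpha)^j\rho$.

Let $\mathcal F_t$ be generated by all copies of $(\Psi^j,O_1,\dots,O_t)$. Then $L^{-1/2}\sum_iO_t^{(i)}$ equals $\Delta_t\theta_t$ plus a fresh standard Gaussian vector. By independence of the copies, $\theta_t-\mathbb E[\theta_t|\mathcal F_{t-1}]=\frac1L\sum_ie_t^{(i)}$. Lemma B.2 now gives
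$$\sum_{t\in G_j}\min(s_t,\epsilon)\le\rho+\alpha(9\alpha)^j\rho\le2\alpha(9\alpha)^j\rho\le\tau.\tag{4}$$

*Property 1.* Put $G_{j+1}=\{t\in G_j:s_t\le\epsilon\}$. By (4), at most $\tau/\epsilon=n/(8J)$ rounds are removed.

*Property 2.* For $t\in G_j$, both $\tilde x_t$ and $\psi_t^{j+1}$ lie within $\delta_j$ of $\psi_t^j$. Thus $\|e_t\|_2/L\le2\delta_j/L\le2Q\epsilon$. By the chain rule, (3) and Lemma B.3,
$$I(X;O_{1:T}\mid\Psi^j)\le\frac12\sum_{t\in G_j}\frac{\Delta_t^2}{L}\mathbb E\|e_t\|_2^2=\frac12\sum_{t\in G_j}\Delta_t^2\,\mathbb E\|\bar e_t\|_2^2\le\frac12\sum_{t\in G_j}\Delta_t^2(3s_t^2+2Q\epsilon s_t).$$
Since $\Delta_ts_t\le\epsilon$, this is at most $2Qn\epsilon^2$. As $\Psi^{j+1}$ is a function of $(\Psi^j,O_{1:T})$, property 2 follows.

*Property 3.* For $t\in G_{j+1}$, we have $4Ls_t\le4L\epsilon\le4\delta_j/Q+4\epsilon\le\delta_{j+1}$. Lemma B.3 with $Y_i=e_t^{(i)}/L$ then gives $\mathbb E(\|e_t\|_2-\delta_{j+1})_+\le4s_t$. By the triangle inequality and (4),
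$$\sum_{t\in G_{j+1}}\mathbb E(\|x_t-\psi_t^{j+1}\|_2-\delta_{j+1})_+\le\mathbb E\|X-\tilde X\|_1+4\sum_{t\in G_{j+1}}s_t\le(1+8\alpha)(9\alpha)^j\rho.$$
This completes the induction.

Finally take $E=G\setminus G_J$ and $\hat X=\Psi^J$. Then $\mathbb E\|X-\hat X\|_{G_J}\le n\delta_J+\tau\le2+8n\epsilon+\tau\le D_0$. $\square$

The exceptional set $E$ depends on the law of $X$. A minimax argument removes this dependence.

**Lemma B.5.** *There is a set $G^*\subseteq G$ with $|G^*|\ge n/2$ and $\log N_{G^*}(\mathcal H,64\kappa D_0)\le16\kappa I_0$.*

*Proof.* Let $r=64\kappa D_0$. For each $F\subseteq G$, let $X_F$ be uniform on a maximal subset of $\mathcal H$ that is $r$-separated in $\|\cdot\|_F$. Say that a set $E\subseteq G$ with $|E|\le n/8$ *serves* $F$ if some $\hat X$ satisfies
$$\mathbb E\|X_F-\hat X\|_{G\setminus E}\le4D_0,\qquad I(X_F;\hat X)\le4I_0.$$

Draw $F$ from any distribution and apply Lemma B.4 to the mixture $X=X_F$. Generate $\hat X$ from $X$ alone, so that $I(X;\hat X\mid F)\le I(X;\hat X)\le I_0$. By Markov's inequality, the resulting $E$ serves $F$ with probability at least $1/2$. There are finitely many sets $E$ and $F$. The minimax theorem therefore gives a random $E$ that serves each fixed $F$ with probability at least $1/2$.

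Put $G^*=\{t\in G:\mathbb P(t\in E)\le1/4\}$. Then $|G\setminus G^*|\le4\,\mathbb E|E|\le n/2$. Conditionally on serving $G^*$, the set $E$ contains any given $t\in G^*$ with probability at most $1/2$. Since $n2^{-\kappa}<1$, there are $\kappa$ sets serving $G^*$ such that each $t\in G^*$ lies outside at least one of them.

Generate the corresponding $\kappa$ reconstructions independently given $X_{G^*}$. For each $t\in G^*$, take column $t$ from a reconstruction whose set omits $t$. The result has expected $\|\cdot\|_{G^*}$-error at most $4\kappa D_0=r/16$. By conditional independence, its information about $X_{G^*}$ is at most $4\kappa I_0$. Lemma B.1 completes the proof. $\square$

*Proof of Theorem 5.1.* Lemma B.5 gives
$$U_{G^*}(\mathcal H)\le64\kappa D_0+4\sqrt{\kappa nI_0}\le C\kappa J^{3/2}(9\alpha)^JT^{1/(2J)}\rho.\tag{5}$$
Apply this to $G=[T]$, remove $G^*$, and repeat. At least half of the remaining rounds are removed each time, so we obtain a partition with at most $\kappa$ parts. Hence
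$$\Gamma(\mathcal H)\le C\kappa^2J^{3/2}(9\alpha)^JT^{1/(2J)}\rho.$$
Choose $J=\lceil\sqrt{\log T/\log(9\alpha)}\rceil$. $\square$

## C PROOFS OF THE REMAINING GENERAL BOUNDS

*Proof of Lemma 4.1.* The cases $|\mathcal C|=1$ and $\gamma>1/2$ are immediate, the latter because $|f_t|\le2$. If $y=f+\xi$ with $|f|\le2$ and $\xi$ centered and $1$-sub-Gaussian, then
$$\mathbb Ee^{xy}\le e^{xf+x^2/2}\le1+xf+10x^2\qquad\text{for }|x|\le1.\tag{6}$$

By Kiefer & Wolfowitz (1960), every finite subset of $\mathbb R^{d+1}$ carries a design whose second-moment matrix $V$ has the span of the set as its range and satisfies $z^\top V^+z\le d+1$ on the set. Hence $|\eta\,z^\top V_t^+z'|\le1$ for all recommended actions $z,z'$.

The estimate $z^\top V_t^+z_ty_t$ is unbiased for $f_t(z)$. Also,
$$\mathbb E_{z\sim q_t}\mathbb E_{z_t\sim p_t}(z^\top V_t^+z_t)^2=\mathbb E_{z\sim q_t}z^\top V_t^+z\le2(d+1).$$
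By (6) and Jensen's inequality, each call raises the logarithm of the total weight by at most $\eta\,\mathbb E_{q_t}f_t+20\eta^2(d+1)$ in conditional expectation. The total weight is at least the weight of $\Psi$, and mixing in $\pi_t$ costs at most $4\gamma$ per call. The expected sum is thus at most $\log|\mathcal C|/\eta+24\eta(d+1)n$, as claimed. $\square$

*Proof of Corollaries 5.1–5.3.* The first follows from (2), Theorem 5.1 and $\Gamma(\mathcal H^\pi)=\Gamma(\mathcal H)$.

For the second, note that $U_G$ increases with $G$, and that averaging covers gives $U_G(\frac12(\mathcal H_1+\mathcal H_2))\le U_G(\mathcal H_1)+U_G(\mathcal H_2)$. Take the common refinement of the two partitions from Theorem 5.1. This costs a factor $\kappa$, and (2) applies.

For the third, take $G^*$ from Lemma B.5 with $G=[T]$. A random cyclic shift of $G^*$ contains a given round with probability at least $1/2$, so some $\kappa$ shifts cover $[T]$. Splicing the shifted covers gives $\log N_{[T]}(\mathcal H,\kappa r)\le\kappa\log N_{G^*}(\mathcal H,r)$. Thus $U\le\sqrt2\,\kappa\,U_{G^*}$, and (5) applies. Under the entropy condition, monotonicity of covering numbers gives $U\asymp T^{(p+1)/(p+2)}$. $\square$

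*Proof of Theorem 5.2.* Acting greedily for the zero policy shows that $R(\mathcal H)\le2T$. Take $\rho>0$ with $R(\mathcal H)\le\rho\le2T$. Put $r=16(2T)^{1/3}\rho^{2/3}$ and $\Delta=16\rho/r\le1$.

Let $\Theta$ be uniform on a maximal $r$-separated subset of $\mathcal H$. Apply Lemma B.2 with $\Delta_t=\Delta$ and the filtration generated by the $O_t$. It gives $\sum_t\mathbb E\|\theta_t-m_t\|_2\le\rho/\Delta=r/16$. Since $\|\theta_t-m_t\|_2\le2$, (3) gives
$$I(\Theta;O_{1:T})\le\Delta^2\sum_t\mathbb E\|\theta_t-m_t\|_2\le\Delta\rho.$$
By Lemma B.1, $\log N_{[T]}(\mathcal H,r)\le64\rho^2/r$. Hence $U\le r+8\rho\sqrt{T/r}\le22T^{1/3}\rho^{2/3}$. Take the infimum over $\rho$. The second claim follows from (2). $\square$

## D CONSTRUCTIONS FOR SECTION 5.2

In this section $d=1$. Both constructions use the following exploration step.

**Probes.** Fix $\lambda\in(0,1]$. Let $(a^+,b^+)$ be the greedy action for the parameter $\lambda$ with the largest $a$. Let $(a^-,b^-)$ be the greedy action for $-\lambda$ with the smallest $a$. Call $w_t=(a^+-a^-)/2\in[0,1]$ the *stake* of round $t$.

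An action that is greedy for some $\psi\in[-\lambda,\lambda]$ has $a\in[a^-,a^+]$. Its regret under a parameter $\theta\in[-\lambda,\lambda]$ is therefore at most $2w_t|\theta-\psi|$. Projecting $\theta_t$ onto $[-\lambda,\lambda]$ shows that its true regret is at most
$$4\lambda w_t+2(|\theta_t|-\lambda)_+.\tag{7}$$
A *probe* draws a uniform sign $\sigma$, plays $(a^\sigma,b^\sigma)$ and returns $g_t=\sigma(y_t-b^\sigma)$. By (6), conditionally on the past and $\mathcal A_t$,
$$\mathbb Ee^{xg_t}\le1+xw_t\theta_t+10x^2\qquad\text{for }|x|\le1.\tag{8}$$

### D.1 PROOF OF THEOREM 5.3

Each phase hides a short burst, and a background signal announces where all later bursts will occur. In reversed time, these announcements come too late to help.

**The class.** Put $K=k^2$ and $\ell=k^2h=T/k^3$. Divide the rounds into $k$ phases, each consisting of $K$ cells of $\ell$ rounds.

Let $\mathcal X\subseteq\{\pm1\}^\ell$ support a distribution with $h$-wise independent uniform coordinates, with $|\mathcal X|\le(2\ell)^h$. To obtain one, evaluate a random polynomial of degree less than $h$ at $\ell$ points of a binary field of size less than $2\ell$, and keep one bit of each value.

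For each phase $i$ and each suffix in $[K]^{k-i}$, fix a sign vector on the rounds of phase $i$. For $j\in[K]^k$, let $\mu(j)\in\{\pm1\}^T$ use in phase $i$ the vector of the suffix $j_{>i}$. Put $m=\lceil64\log(2T)\rceil$ and $h_0=\lceil200k\log k\rceil$. We require the following property.

$(\ast)$ *For every $i$ and any $m$ indices $j$ with distinct suffixes $j_{>i}$, the average of their vectors $\mu(j)$ exceeds $1/4$ in absolute value on fewer than $h_0$ rounds of phases $1,\dots,i$.*

Independent random signs satisfy $(\ast)$ with positive probability. Indeed, in each of these rounds the $m$ signs are independent, so the round is bad with probability at most $2e^{-m/32}$. The total failure probability is at most $kK^{km}(2Te^{-m/32})^{h_0}\le kK^{km}e^{-mh_0/64}<1$.

The class $\mathcal H$ consists of all policies $\frac78\mu(j)+\frac18x$. In each phase $i$, the vector $x$ equals some element of $\mathcal X$ on cell $j_i$, the *active* cell, and vanishes on the other cells.

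**Lower bound in reversed time.** Draw the $j_i$ uniformly and the bursts from the $h$-wise independent law, all independently. Offer a safe action $(0,0)$ with reward $0$, and a risky action $(1,-\frac78\mu_t(j)-\frac1{16})$ with a $\pm1$-valued reward of mean $\frac18x_t-\frac1{16}$.

The phases now arrive in the order $k,\dots,1$. Before phase $i$, reveal $j_{>i}$ and condition on the past. The action sets of the phase are then fixed, while $j_i$ and its burst keep their prior law.

Number the cells in order of play, and let $n_u$ count the risky plays in cell $u$. Let $\mathbb P_u$ be the law when cell $u$ is active, and $\mathbb P_0$ the law when no cell is. The probability of a transcript with $n_u<h$ is multilinear in fewer than $h$ coordinates of the burst. Its average over the burst thus equals its value at $x=0$. Consequently $\mathbb P_u(n_u<h)=\mathbb P_0(n_u<h)$.

Let $K'=\lfloor K/2\rfloor\ge K/3$, and consider two cases.

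- Suppose $\mathbb E_0\sum_{u\le K'}n_u\ge K'h/2$. With probability at least $1/2$ the active cell comes later, and then each of these plays costs $1/16$. The phase has regret at least $K'h/64\ge\ell/192$.
- Otherwise, $\mathbb P_u(n_u<h)\ge1/2$ on average over $u\le K'$. By Chebyshev's inequality, the burst has fewer than $3\ell/8$ positive entries with probability at most $16/\ell\le1/4$. So with probability at least $\frac13\cdot\frac14$, the agent misses at least $3\ell/8-h\ge\ell/4$ positive entries. Each costs $1/16$, and the phase has regret at least $\ell/768$.

Summing over phases gives $R(\mathcal H^{\rm rev})\ge k\ell/768=T/(768k^2)$.

**The agent in forward time.** Use probes with $\lambda=1$. Put $\eta=k^{-3}$ and $W_0=C_0\,\ell\log T$ for a large absolute constant $C_0$. In round $t$, probe with probability $p_t=\min(1,\eta/w_t)$. Set $\hat g_t=g_t/p_t$ after a probe and $\hat g_t=0$ otherwise.

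Group consecutive phases into *epochs*. An epoch ends with the first phase after which its total stake $W$ is at least $W_0$. If this is phase $i$, list the suffixes $j_{>i}$ of all $j$ with
$$\sum_{t\in\text{epoch}}\mu_t(j)\hat g_t\ge W/2.$$
Discard the list if it has $m$ or more entries. During the next epoch, *flag* the cells named by the list. Nothing is flagged in the first epoch.

In rounds without a probe, call Algorithm 1. All unflagged cells share one copy, with policies $\frac78\mu(j)$. Each flagged cell gets a fresh copy, with policies $\frac78\mu(j)+\frac18x$ for $x\in\mathcal X\cup\{0\}$.

**Analysis.** Let $\Theta$ be arbitrary, and let $\Theta^*\in\mathcal H$ be nearest to it, with index $j^*$.

For $|\nu|\le\eta$, (8) gives $\mathbb Ee^{\nu\hat g_t}\le\exp(\nu w_t\theta_t+10\nu^2(1+w_t/\eta))$. Take $|\nu|=\eta/200$, apply Markov's inequality to the resulting supermartingales, and take a union bound. With probability at least $1-1/T$, every $j$ and every interval of phases with total stake $W$ satisfy
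$$\Big|\sum_t\mu_t(j)(\hat g_t-w_t\theta_t)\Big|\le\frac W{20}+\frac{\ell}{20}+200k^3\log(2k^2K^kT).$$
Since $k^4\le\ell$, this is at most $W/16$ whenever $W\ge W_0$. On this event the lists have two properties.

- *No list is discarded.* Each index that passes the test has $\sum_tw_t\theta_t\mu_t(j)\ge7W/16$. By $(\ast)$, the average of this sum over $m$ distinct suffixes is at most $W/4+h_0<7W/16$.
- *If $\|\Theta-\Theta^*\|_{\text{epoch}}\le W_0/8$, the suffix of $j^*$ is listed.* Since $\theta_t^*\mu_t(j^*)\ge3/4$, its test statistic is at least $3W/4-W/8-W/16>W/2$.

We now add up the regret. By (7), probes cost at most $4\eta T=4\ell$ in expectation. At most $km$ cells are flagged. By Lemma 4.1, the copies of Algorithm 1 trail their comparators by a total of
$$\mathcal O\big(\sqrt{Tk\log k}+km\sqrt{\ell h\log T}\big)=\mathcal O(\ell\log^{3/2}T).$$

Take the comparator $\Theta^*$ in flagged cells and $\frac78\mu(j^*)$ elsewhere. These agree with $\Theta^*$ outside unflagged active cells, so they lose at most $2\,\mathrm{dist}(\Theta,\mathcal H)$ there.

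The active cells of any epoch have total stake at most $W_0+\ell$. By (7), the comparators lose at most $8W_0$ on them. On the good event, an active cell is unflagged only in the first epoch or right after an epoch with $\|\Theta-\Theta^*\|_{\text{epoch}}>W_0/8$. Such cells therefore cost at most $8W_0+64\,\mathrm{dist}(\Theta,\mathcal H)$. The bad event contributes at most $4$. Altogether,
$$\mathbb E[\mathrm{Regret}(T)]\le C\ell\log^{3/2}T+66\,\mathrm{dist}(\Theta,\mathcal H).\qquad\square$$

### D.2 PROOF OF THEOREM 5.4

Each generating policy carries a sparse signature that identifies it. An agent who trusts the model can read the signature, but a small misspecification erases it.

**The class.** Let $k$ be large, and put $T=k^{20}$, $\epsilon=k^{-8}$, $q=k^{-9}$ and $N=2^{k^4}$. For $i\in[N]$, draw $s_i\in\{0,1\}^T$ with Bernoulli$(q)$ entries and $\sigma_i\in\{\pm1\}^T$ with uniform entries, all independently. With positive probability:

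- (a) $\|s_i\|_1\le2k^{11}$ for all $i$, and $\|\sigma_i-\sigma_{i'}\|_1>T/2$ for all $i\ne i'$;
- (b) $\|k^{-2}\sum_{i\in S}\sigma_i\|_1\le Ck^{19}$ whenever $|S|\le k^2$;
- (c) $\|k^{-16}\sum_{i\in S}s_i-q\mathbf 1\|_1\le Ck^{7.5}$ whenever $|S|=k^{16}$.

Property (a) follows from Chernoff bounds. For the others, consider sums of at most $P$ of the vectors, with centered entries of variance at most $v$. Apply Bernstein's inequality to the inner product of such a sum with a sign vector, and take a union bound over the $2^T(N+1)^P$ choices. With probability at least $1-(2/e)^T$, all these sums have $\ell_1$ norm at most $\sqrt{2PTvH}+H$, where $H=T+2P\log N$. Taking $(P,v)=(k^2,1)$ and $(k^{16},q)$ gives (b) and (c).

Fix such vectors. Let $v_i=\frac12(s_i+\epsilon\sigma_i)$ and $\mathcal H=\mathrm{conv}\{v_1,\dots,v_N\}$.

**Lower bound on $\Gamma$.** Let $\Theta$ be uniform on $\{\epsilon\sigma_i/2\}$. By (a), these policies lie within $k^{11}$ of $\mathcal H$ and are more than $k^{12}/4$ apart. With $\Delta_t=1$, (3) bounds $I(\Theta;O_{1:T})$ by $T\epsilon^2/8=k^4/8<\frac14\log N$. By Lemma B.1, the total expected forecast error exceeds $k^{12}/64$. Lemma B.2 gives $R_2(\mathcal H)\ge k^{12}/64-2k^{11}$, and (2) gives $\Gamma(\mathcal H)\ge ck^{12}$.

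**Upper bound on $R$.** Let $\Theta=\sum_i\omega_iv_i$ with $\omega$ a probability vector. Call $i$ *heavy* if $\omega_i>k^{-2}$.

In the first stage, probe in every round with $\lambda=\epsilon$, until the total stake reaches $T/k$ or the game ends. By (7) and (a), this costs $\mathcal O(k^{11})$.

Put $\beta=k^{-2}/4$. Summing over the first stage, define
$$B_i=\sum_tw_t(\theta_t-\beta)s_{i,t},\qquad \hat B_i=\sum_t(g_t-\beta w_t)s_{i,t}.$$
Each sum has at most $2k^{11}$ nonzero terms. Apply (8) with $x=\pm k^{-3.5}$, optional stopping and a union bound. With probability at least $1-1/T$, all errors $|\hat B_i-B_i|$ are $\mathcal O(k^{7.5})$.

List the indices with $\hat B_i\ge-k^8/16$. If $i$ is heavy, then $\theta_t\ge\frac12(k^{-2}-\epsilon)\ge\beta$ on the support of $s_i$. Thus $B_i\ge0$, and $i$ is listed. By (c), the average of $B_i$ over any $k^{16}$ indices is at most
$$q\|\Theta\|_1-q\beta T/k+\mathcal O(k^{7.5})=-k^8/4+\mathcal O(k^{7.5}).$$
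So for large $k$ the list has fewer than $k^{16}$ entries.

In the second stage, run Algorithm 1 on all combinations of at most $k^2$ listed vectors $v_i$ whose weights are nonnegative multiples of $1/T$ with sum at most $1$. This set has log-size $\mathcal O(k^2\log k)$. It contains a policy within distance $k^2$ of the heavy part of $\Theta$.

The remaining weights form a convex combination of vectors $k^{-2}\mathbf 1_S$ with $|S|\le k^2$. By (a) and (b), their contribution to $\Theta$ has norm $\mathcal O(k^{11})$. Lemma 4.1 therefore bounds the regret of the second stage by $\mathcal O(\sqrt{Tk^2\log k}+k^{11})$. The failure event contributes at most $4$. Hence
$$R(\mathcal H)\le\mathcal O(k^{11}\sqrt{\log k})=\widetilde{\mathcal O}(T^{11/20}).\qquad\square$$
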